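# When does a least squares fit by a sum of normal functions exist?

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 62J02, 41A30

**Keywords:** Nonlinear least squares; Normal mixture; Existence theorem; Sign changes; Grain-size distribution

## Abstract

We consider weighted least squares fitting of n data points by a sum of I normal functions with free locations, free widths and free positive coefficients. We give a necessary and sufficient condition for a best fit to exist, and a sufficient condition in closed form. A best fit exists for all positive data if and only if n ≤ 2I. For n > 2I, on an explicit cone of data with nonempty interior, the sum of squares has no stationary point at all. If n ≥ 4I−1, a best fit exists for all data near any mixture with I distinct components; for I ≥ 3 this fails on every set of 4I−2 nodes. Finally, almost every mixture has a neighbourhood of data on which a best fit exists for all positive weights at once.

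## 1. Introduction

The grain-size curve of a sediment is commonly split into a few lognormal components, each interpreted as the trace of one mode of transport. In terms of the logarithm x = ln t of the grain size, the model is

$$f(x;\theta)=\sum_{i=1}^{I}c_i\varphi(x;a_i,\delta_i),\qquad \varphi(x;a,\delta)=\frac1{\sqrt{2\pi}\,\delta}\exp\Big[-\frac{(x-a)^2}{2\delta^2}\Big].$$

The parameters are usually chosen by least squares (LS). Their range is not compact, so two questions arise before any iteration is started:

(1) For which data does a least squares estimate (LSE) exist?

(2) When does existence survive measurement errors and changes of the weights?

Jukić and Scitovski [2] studied existence for one Gaussian type curve. Following their method, Chen, Lv and Qiao [1, Theorem 3.1] stated an existence theorem, under a condition, for a sum of I normal functions. Only the abstract and introduction of [1] were available to us, so we neither quote nor use that condition. General criteria that compare the error with an "existence level" are due to Demidenko [3] and Jukić [4]. The level must be determined separately for each model.

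In this paper we prove the following for arbitrary nodes x₁ < … < xₙ, n ≥ 3, and free coefficients cᵢ > 0.

- We identify the existence level for every I and bound it from below in closed form (Theorem 3.1). The resulting criterion is necessary and sufficient, so it contains every sufficient condition for the same problem. Proposition 3.2 gives the criterion under the constraint Σcᵢ = 1.
- An LSE exists for all positive data exactly when n ≤ 2I. For n > 2I and data in the closed cone generated by sampled exponentials, there is no stationary point. Among positive data, this cone is characterized by the failure of existence on every subsample of m nodes for every I < m/2 (Theorem 5.1).
- For n ≥ 4I−1, all data near a mixture have an LSE exactly when its I components are distinct. For 3I < n ≤ 4I−2, distinctness does not suffice on any set of nodes (Theorem 6.1).
- Near almost every mixture, one neighbourhood of data serves for all positive weights (Theorem 6.2).

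The first criterion follows the scheme of [3,4]. The main contributions are Theorems 5.1, 6.1 and 6.2, which to our knowledge are new.

The proofs count sign changes along the heat flow. The upper count is the argument of Kalai, Moitra and Valiant [5]; versions allowing equal variances appear in [6,7]. The lower count uses Sturm's analysis of multiple zeros (see [8]). Sign counts at stationary points were recently used for the likelihood of location mixtures in [9]. The converse in Theorem 5.1 adapts Lindsay's idea [10] of increasing a common variance until the boundary of a moment cone is reached.

Section 2 describes the LS problem, and Section 3 gives the existence theorem. Section 4 contains the sign counts. Sections 5 and 6 treat data without an LSE and data near a mixture.

## 2. The least squares problem

Let x₁ < … < xₙ with n ≥ 3, let y ∈ ℝⁿ, and let wⱼ > 0. Write [g] = (g(x₁),…,g(xₙ)) and ‖v‖² = Σwⱼvⱼ². An LSE is a minimizer of

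$$F(\theta)=\|[f(\cdot;\theta)]-y\|^2\quad\text{on}\quad P=\{(a_i,\delta_i,c_i)_{i\le I}:\ a_i\in\mathbb R,\ \delta_i>0,\ c_i>0\}.$$

A *normal function* is cφ(·;a,δ) with c > 0. Equivalently, it is exp q for a quadratic q with negative leading coefficient. Its *shape* is (a,δ). The *order* of a mixture is its number of distinct shapes. By splitting components, every mixture of order at most I is represented in P.

An *exponential* is a function A exp(λx) with A > 0. Normal functions of distinct shapes and exponentials of distinct rates are together linearly independent, since the ratio of any two tends to 0 or ∞ as x → ∞.

Let eⱼ be the coordinate vectors. A *spike* is a vector αeⱼ + βeⱼ₊₁ with α, β ≥ 0. Let D consist of all spikes and all sampled exponentials. Put

$$M_I=\{[f(\cdot;\theta)]:\theta\in P\},\qquad M_0=\{0\},\qquad B_I=D+\overline{M}_{I-1}.$$

**Lemma 2.1.** *We have $\overline M_1=M_1\cup D$, and $\overline M_I$ is the sum of I copies of $\overline M_1$. The set $B_I$ is closed, and $\overline M_I=M_I\cup B_I$.*

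**Proof.** Suppose $[\exp q_\nu]\to v$, where the $q_\nu$ are concave polynomials of degree at most two. If v has three positive coordinates, the $q_\nu$ converge. Then v is a sampled normal function or a sampled exponential. If two nonadjacent coordinates are positive, concavity makes those between them positive, and the same conclusion holds. In the remaining case v is a spike. Applied to affine $q_\nu$, this argument also shows that D is closed.

Conversely, A exp(λx − εx²) tends to an exponential as ε → 0. For affine ℓ, the samples of

$$\exp\{\ell(x)-s(x-x_j)(x-x_{j+1})\}\tag{2.1}$$

tend, as s → ∞, to the spike with heights exp ℓ(xⱼ) and exp ℓ(xⱼ₊₁). Hence $\overline M_1=M_1\cup D$.

If a sum of nonnegative vectors converges, each summand is bounded. The remaining assertions follow by passing to subsequences. □

## 3. The existence theorem

Define the existence level by

$$E^*=\min_{b\in B_I}\|y-b\|^2 .$$

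To estimate it, choose nonempty index sets $L_0<H_1<L_1<\dots<H_I<L_I$, with at least three indices in each Hᵢ. In practice the Hᵢ lie at the peaks of the data and the Lᵢ in the valleys. For an index set A, let $w(A)=\sum_{j\in A}w_j$, and let $\bar y(A)$ be the weighted mean of y on A. Set

$$E_0=\min\ \frac{w(A)\,w(L)}{w(A)+w(L)}\,\big(\max\{\bar y(A)-\bar y(L),0\}\big)^2 .$$

The minimum is over 1 ≤ i ≤ I, L ∈ {Lᵢ₋₁, Lᵢ} and A = Hᵢ∖{j, j+1} with 1 ≤ j < n.

**Theorem 3.1.**

(a) *An LSE exists if and only if $F(\theta_0)\le E^*$ for some θ₀ ∈ P.*

(b) *If $F(\theta_0)<E^*$, then {θ ∈ P : F(θ) ≤ F(θ₀)} is compact.*

(c) *For any such index sets, $E_0\le E^*$. Thus an LSE exists as soon as one trial fit has F(θ₀) ≤ E₀.*

**Proof.** (a) By Lemma 2.1, $\inf F\le E^*$, which gives necessity. For sufficiency, take a point of $\overline M_I$ nearest to y. If it lies in $M_I$, we are done. Otherwise it lies in $B_I$. Then $\inf F=E^*\ge F(\theta_0)$, and θ₀ is an LSE.

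(b) Given a sequence in this set, pass to a subsequence along which each sampled component converges. No limit belongs to D, since the sum of the limits would then be a point of $B_I$ with error below $E^*$. By the proof of Lemma 2.1, each exponent therefore converges to a quadratic with negative leading coefficient. So the parameters converge in P.

(c) Say that v has *I peaks* if there are indices $l_0<h_1<l_1<\dots<h_I<l_I$ with $v_{h_i}>\max(v_{l_{i-1}},v_{l_i})$ for all i. This is an open condition. We use the known fact that a sum of I normal functions on the line has at most I local maxima [11].

Let g be a sum of I−1 normal functions, and let A > 0, λ ≠ 0. Suppose [g + A exp(λx)] has I peaks. For small ε, the mixture g + A exp(λx − εx²) then has I local maxima in (x₁,xₙ). As ε → 0 it stays bounded on [x₁,xₙ], while its supremum is at least A exp(λ²/(4ε)). It therefore has a further local maximum, which is impossible. Hence neither these vectors nor their limits have I peaks.

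It follows that every $b\in B_I$ is the sum of a vector v without I peaks and a possibly zero spike, supported on some {j, j+1}. Put Aᵢ = Hᵢ∖{j, j+1}. For some A = Aᵢ and L ∈ {Lᵢ₋₁, Lᵢ} we have $\bar v(A)\le\bar v(L)$. Otherwise, maximizers of v on the Aᵢ and minimizers on the Lᵢ would give I peaks. Consequently $\bar b(A)=\bar v(A)\le\bar b(L)$. With d = y − b, the Cauchy–Schwarz inequality gives

$$\bar y(A)-\bar y(L)\le \bar d(A)-\bar d(L)\le\Big(\frac1{w(A)}+\frac1{w(L)}\Big)^{1/2}\|d\|.$$

Thus ‖y − b‖² ≥ E₀. □

When the cᵢ are constrained to be proportions, the limit set changes. Let B′ consist of the vectors

$$\sum_{i=1}^k c_i[\varphi(\cdot;a_i,\delta_i)]+\sum_{i=k+1}^I\alpha_ie_{j_i},\qquad 0\le k<I,\quad c_i>0,\quad \sum_{i\le k}c_i\le1,\quad \alpha_i\ge0 .$$

**Proposition 3.2.** *F attains its infimum on P′ = {θ ∈ P : Σcᵢ = 1} if and only if $F(\theta_0)\le\inf_{b\in B'}\|y-b\|^2$ for some θ₀ ∈ P′.*

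**Proof.** Let M′ be the set of sampled mixtures with parameters in P′. As in Theorem 3.1(a), it suffices to show that $\overline{M'}=M'\cup B'$.

Suppose components with c ≤ 1 stay above a positive constant at two nodes. The height bound c/(√(2π)δ) keeps δ bounded. One of the two nodes is at least half their separation from a, which keeps δ away from zero. Then a is bounded and c stays away from zero. So a convergent sequence of sampled components either has a subsequence with convergent admissible parameters, or tends to some αeⱼ. This proves one inclusion.

For the other, fix c, α > 0 and let δ → 0, choosing a so that cφ(xⱼ;a,δ) = α. Then a → xⱼ, and the samples tend to αeⱼ. This yields all points of B′ with Σcᵢ < 1 and all αᵢ > 0. Such points are dense in B′. □

From now on the parameter set is P.

## 4. Sign changes

Let σ(u) be the number of strict sign changes of a function or vector. A bound σ ≤ m is preserved under pointwise limits. Write Gₜ = φ(·;0,√t). We use three classical facts [12; 13, Part V].

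- **(F1)** If u is piecewise continuous with at most exponential growth, then σ(Gₜ∗u) ≤ σ(u).
- **(F2)** For r ≠ 0, the function λ ↦ Σrⱼ exp(λxⱼ) has at most σ(r) real zeros, counted with multiplicity.
- **(F3)** If the λᵢ are distinct and the pᵢ are polynomials of degree at most two, not all zero, then $\sum_{i\le I}p_i(x)e^{\lambda_ix}$ has at most 3I−1 real zeros.

**Lemma 4.1.** *Let u be a real linear combination of k normal functions, and let h be a finite sum of exponentials. Then σ(u − h) ≤ 2k and σ(u) ≤ 2k−2.*

**Proof.** We follow [5]. For continuous v of at most exponential growth and real c,

$$\sigma\big(G_t*v+cG_t(\cdot-a)\big)\le\sigma(v)+2.\tag{4.1}$$

Indeed, replacing v on (a−ε, a+ε) by the constant c/(2ε) adds at most two sign changes. Apply (F1) and let ε → 0.

By taking limits, we may assume that the variances of u satisfy t₁ > … > tₖ > tₖ₊₁ := 0. If $h=\sum A_le^{\lambda_lx}$, put $h_t=\sum A_le^{\lambda_lx-\lambda_l^2t/2}$ and

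$$v_m=\sum_{i\le m}c_iG_{t_i-t_{m+1}}(\cdot-a_i)-h_{t_{m+1}},\qquad 0\le m\le k .$$

Then σ(v₀) = 0 and vₖ = u − h. Moreover $v_m=G_\tau*v_{m-1}+c_mG_\tau(\cdot-a_m)$ with τ = tₘ − tₘ₊₁. So (4.1) gives the first bound. For h = 0 we have σ(v₁) = 0, which gives the second. □

Suppose $u=\sum_{i\le k}c_i\varphi(\cdot;a_i,\delta_i)$ has distinct shapes and nonzero real coefficients. The derivatives of [u] with respect to its parameters span

$$T=\operatorname{span}\{[x^l\varphi(x;a_i,\delta_i)]:\ 1\le i\le k,\ l=0,1,2\}.$$

**Lemma 4.2.** *If r ≠ 0 and Σrⱼvⱼ = 0 for all v ∈ T, then σ(r) ≥ 2k+1. Consequently, the map from the parameters of u to its values at any 2k+1 or fewer distinct points has a surjective derivative.*

**Proof.** Put U(a,t) = ΣrⱼGₜ(a − xⱼ) and N(t) = σ(U(·,t)). Up to a positive factor, U(·,t) is an exponential sum in a whose coefficients have the signs of the rⱼ. By (F2), it has finitely many zeros and N(t) ≤ σ(r). By (F1), N is nonincreasing. By hypothesis, aᵢ is a zero of U(·,δᵢ²) of multiplicity at least three.

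Let a be a zero of U(·,t) of multiplicity m. Taylor's formula and the equation $U_t=\frac12U_{aa}$ give, as τ ↓ 0,

$$\tau^{-m/2}U(a+z\sqrt\tau,t-\tau)\longrightarrow\partial_a^mU(a,t)\sum_{p+2q=m}\frac{z^p(-1/2)^q}{p!\,q!}.$$

The sum is Heₘ(z)/m!, and the Hermite polynomial Heₘ has m simple real zeros. So just before time t there are at least m sign changes near a. Hence N(t−) is at least the sum of the multiplicities of the zeros at time t. On the other hand, N(t) is the number of zeros of odd multiplicity.

If κ of the shapes have variance t, it follows that

$$N(t-)\ge N(t)+2\kappa\qquad\text{and}\qquad N(t-)\ge3\kappa .$$

Use the second inequality at the largest variance and the first at all the others. Since N is nonincreasing, we get σ(r) ≥ 2k+1.

The argument applies to any finite set of points. A vector of length at most 2k+1 has at most 2k sign changes, which proves the last assertion. □

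**Lemma 4.3** (cf. [5–7])**.** *A nonzero linear combination of m functions, each normal or exponential, has at most 2m−2 distinct real zeros.*

**Proof.** Multiply by exp(−x²) and merge terms. We obtain a combination u of k ≤ m distinct shapes with nonzero coefficients. If u has 2k−1 zeros, add a point to their right at which u ≠ 0. By Lemma 4.2, a small change of parameters makes u alternate strictly on these 2k points. This contradicts Lemma 4.1. □

## 5. Data without a least squares estimate

Let K ⊂ ℝⁿ be the closed convex cone generated by the vectors [exp(λx)], λ ∈ ℝ. By (F2) these vectors span ℝⁿ, so K has nonempty interior. In terms of grain size, K contains all sampled sums of power laws with positive coefficients.

For equally spaced nodes, K is the closed Stieltjes moment cone. In that case y ∈ K exactly when both Hankel matrices

$$(y_{i+j+1})_{0\le i,j\le\lfloor(n-1)/2\rfloor},\qquad (y_{i+j+2})_{0\le i,j\le\lfloor(n-2)/2\rfloor}$$

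are positive semidefinite [14, Chapter V].

**Theorem 5.1.**

(a) *If n ≤ 2I, every positive y is interpolated by a sum of I normal functions of a common width.*

(b) *Let n > 2I and y ∈ K. Then F has no stationary point in P, whatever the weights. Moreover, for each θ ∈ P there is another parameter vector that keeps every zero residual zero and strictly decreases the absolute value of every other residual. Hence no best fit exists in any weighted $\ell^p$ norm, 1 ≤ p ≤ ∞.*

(c) *A positive y belongs to K if and only if, for every subset S of the nodes and every 1 ≤ I < |S|/2, the problem restricted to S has no LSE.*

*In particular, an LSE exists for all positive data if and only if n ≤ 2I.*

**Proof.** (a) By adding nodes with positive values, we may assume n = 2I. Let Q be a closed cube centred at y inside the open positive orthant. For z ∈ Q, attach to each pair (x₂ᵢ₋₁, x₂ᵢ) the function (2.1) that takes the values z₂ᵢ₋₁, z₂ᵢ there. Let Φₛ(z) be the sampled sum of these I functions.

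As s → ∞, Φₛ(z) → z uniformly on Q. So for large s the continuous map z ↦ y + z − Φₛ(z) sends Q into itself. Brouwer's theorem gives a z with Φₛ(z) = y.

(b) Let f have order k ≤ I, merge equal shapes, and put d = [f] − y. We claim that there are no indices j₀ < … < j₂ₖ with

$$(-1)^ld_{j_l}\ge0,\qquad l=0,\dots,2k.\tag{5.1}$$

Suppose there are. By Lemma 4.2, a small change of f makes all these inequalities strict. They remain strict when y is replaced by a nearby vector [h], where h is a nonempty finite sum of exponentials. For large |x| we have f − h < 0. Hence σ(f − h) ≥ 2k+2, contrary to Lemma 4.1. This proves the claim.

It follows that Z = {j : dⱼ = 0} has at most 2k elements. Since n > 2k, we have d ≠ 0. With ⊥ referring to the standard inner product, it also follows that

$$r\perp T\ \text{ and }\ r_jd_j\ge0\ \text{ for all }j\quad\Longrightarrow\quad r=0.\tag{5.2}$$

Indeed, by Lemma 4.2 a nonzero such r alternates strictly on 2k+2 indices. Dropping the first or the last of them gives (5.1).

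At a stationary point, r = (wⱼdⱼ) would be orthogonal to T. Then (5.2) would give d = 0. So there is no stationary point.

Now let T₀ = {v ∈ T : vⱼ = 0 for j ∈ Z}. We show that some v ∈ T₀ satisfies vⱼdⱼ < 0 for all j ∉ Z. Otherwise, separating a subspace from an open orthant gives numbers rⱼ, j ∉ Z, not all zero, with rⱼdⱼ ≥ 0 and $\sum_{j\notin Z}r_jv_j=0$ on T₀. On T, this functional is then a linear combination of the coordinates in Z. So r extends to a vector orthogonal to T, contradicting (5.2).

By Lemma 4.2, the nearby parameters that interpolate y on Z form a manifold, whose tangent space is mapped onto T₀. A short curve in this manifold, along which [f] has initial velocity v, gives the required improvement.

(c) The restriction of y ∈ K to S lies in the corresponding cone for S. So (b) gives one direction.

Conversely, let y be positive and y ∉ K. Put $y(s)=(y_je^{sx_j^2})_j$. By (a), applied with enough components, y(s) ∈ K for some s > 0. Let s₀ be the least s ≥ 0 with this property. Then s₀ > 0, and y(s₀) is a boundary point of K. Choose r ≠ 0 with r·v ≥ 0 on K and r·y(s₀) = 0.

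Normalize the sampled exponentials to have coordinate sum one. Together with their limits e₁ and eₙ, they form a compact subset of the simplex. Its conical hull is closed and therefore equals K. Thus

$$y(s_0)=\sum_{i=1}^kA_i[e^{\lambda_ix}]+\alpha e_1+\beta e_n,$$

with Aᵢ > 0, distinct λᵢ and α, β ≥ 0.

Each term is orthogonal to r. So αr₁ = βrₙ = 0, and each λᵢ is at least a double zero of the nonnegative function λ ↦ Σrⱼ exp(λxⱼ). Let S = {xⱼ : rⱼ ≠ 0}. By (F2), 2k ≤ |S| − 1. On S we have

$$y_j=\sum_{i=1}^kA_i\exp(\lambda_ix_j-s_0x_j^2),$$

and k ≥ 1 because y is positive. This exact fit is an LSE on S with I = k < |S|/2. □

## 6. Existence near a mixture

Call a mixture f = f(·;θ), θ ∈ P, *stable* if an LSE exists for every y in some neighbourhood of [f].

**Theorem 6.1.** *For any nodes and any positive weights:*

(a) *If n ≥ 4I−1, a mixture is stable if and only if its order is I.*

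(b) *If n ≤ 2I+1, every mixture of order I is stable.*

(c) *If 3I < n ≤ 4I−2, some mixture of order I is not stable.*

**Proof.** (a) Let f have order I, and suppose $[f]\in B_I$. By Lemma 2.1, [f] is the sum of p ≥ 0 spikes and a vector [g], where g is a sum of I−p normal or exponential functions. At most I−1 of these are normal, so f − g ≠ 0. This difference has at most 2I−p terms and vanishes at n − 2p ≥ 2(2I−p) − 1 or more nodes. That contradicts Lemma 4.3.

Hence $\rho=\operatorname{dist}([f],B_I)>0$. If ‖y − [f]‖ < ρ/2, then $F(\theta)<\rho^2/4<E^*$, and Theorem 3.1 applies.

Now let f have order less than I, and take $y=[f]+\varepsilon e_1\in B_I$ with ε > 0. Then inf F = 0. The difference between an interpolant and f would be nonzero, with at most 2I−1 terms and at least n−1 zeros. Lemma 4.3 excludes this.

(b) By Lemma 4.2, all data near [f] can be interpolated.

(c) Choose adjacent nodes xⱼ, xⱼ₊₁ with at most m = 2I−2 nodes on either side. Let X′ consist of the other n−2 nodes.

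*Step 1.* We construct mixtures f and h, of orders I and I−1, such that

$$[f]=[h]+\alpha e_j+\beta e_{j+1},\qquad \alpha,\beta>0.\tag{6.1}$$

Enlarge X′ to a set of points ξᵢ, ηᵢ with

$$\xi_1<\dots<\xi_m<x_j<x_{j+1}<\eta_m<\dots<\eta_1 .$$

Let ℓᵢ be the affine function with values zᵢ, zᵢ′ ∈ [−1,1] at ξᵢ, ηᵢ. For s > 0 put

$$q_1=-x^2,\qquad q_{i+1}=q_i+\ell_i-s(x-\xi_i)(x-\eta_i),\qquad u=\sum_{i=1}^{m+1}(-1)^{i-1}e^{q_i}.$$

Let s → ∞. At ξᵢ and ηᵢ, the difference $q_{l+1}-q_l$ tends to +∞ for l < i and to −∞ for l > i. Therefore, uniformly in (z,z′),

$$(-1)^i(e^{-q_i}u)(\xi_i)=e^{z_i}-1+o(1),\qquad (-1)^i(e^{-q_i}u)(\eta_i)=e^{z_i'}-1+o(1).$$

For large s, each of these 2m functions has opposite signs on the two faces of the cube belonging to its own variable. By the Poincaré–Miranda theorem they have a common zero. For this choice, u vanishes on X′.

At xⱼ and xⱼ₊₁ the last term of u dominates, and it is positive. The qᵢ have distinct negative leading coefficients. Taking $f=\sum_{i\text{ odd}}e^{q_i}$ and $h=\sum_{i\text{ even}}e^{q_i}$ proves (6.1).

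*Step 2.* Let $\Omega\subset\mathbb R^{3I-1}$ be the open set of parameters of triples (h,α,β), with h of order I−1 and α, β > 0. Let Ω₀ be the subset on which [h] + αeⱼ + βeⱼ₊₁ lies in $M_I$. We show that Ω₀ has measure zero.

Take a point of Ω₀ and an interpolant g of order k ≤ I. Suppose p₀ components of h coincide with components of g, and p₁ others share a shape with a component of g but have a different coefficient. After merging, v = g − h has

$$\mu=k+I-1-2p_0-p_1$$

distinct shapes with nonzero coefficients.

Since v(xⱼ) = α > 0 and v vanishes on X′, Lemma 4.3 gives n − 2 ≤ 2μ − 2. By Lemma 4.2, the parameters of all such μ-term combinations vanishing on X′ form a manifold of dimension 3μ − (n−2).

Up to finitely many labellings, (h,α,β) is a smooth function of the parameters of v, the 3p₀ parameters of the cancelled components, and the p₁ coefficients of h at the other shared shapes. So Ω₀ is covered by finitely many smooth images of manifolds of dimension

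$$3\mu-(n-2)+3p_0+p_1\le 6I-1-n\le3I-2 .$$

Hence Ω₀ has measure zero.

The triple in (6.1) is therefore a limit of points of Ω∖Ω₀. The corresponding data tend to [f] and lie in $B_I\setminus M_I$. For these data the infimum of F is zero and is not attained. □

The neighbourhood obtained in Theorem 6.1(a) depends on the weights. For almost every mixture this dependence can be removed, however unequal the weights are.

**Theorem 6.2.** *Fix I and the nodes. For Lebesgue almost every θ ∈ P there is ε₀ > 0 such that, whenever maxⱼ|yⱼ − f(xⱼ;θ)| < ε₀, an LSE exists for every choice of positive weights.*

**Proof.** For a set S of 3I points, let $\Phi_S:P\to\mathbb R^{3I}$ be evaluation on S. Its Jacobian determinant is analytic on the connected set P. By (F3), it is nonzero when the widths are equal and the locations are distinct. So it is nonzero almost everywhere. If n ≤ 3I, enlarge the nodes to such a set S. The inverse function theorem then gives exact interpolation of all nearby data, for almost every θ.

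Let n > 3I, and let S range over the subsets of 3I nodes. Write $B_I(S)$ for the set $B_I$ formed with the nodes S. It is closed. It also has measure zero, being a finite union of smooth families with at most 3I−1 parameters. Thus for almost every θ there is η > 0 such that, for all S:

- the derivative of $\Phi_S$ at θ is invertible;
- $\Phi_S(\theta)$ has distance at least η from $B_I(S)$ in the maximum norm.

Fix such a θ, and put ε = maxⱼ|yⱼ − f(xⱼ;θ)|. If ε is small, the inverse function theorem gives, for each S, a parameter $\theta_S$ that interpolates y on S and has residuals of size at most Cε at all nodes. Neither C nor the required smallness of ε depends on the weights.

Given the weights, let S carry the 3I largest of them, and let $w_*$ be the smallest weight on S. The residuals of $\theta_S$ vanish on S, so

$$F(\theta_S)\le n\,w_*C^2\varepsilon^2 .$$

The restriction to S of any element of $B_I$ lies in $B_I(S)$. For ε < η this gives

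$$E^*\ge w_*(\eta-\varepsilon)^2 .$$

Hence $F(\theta_S)<E^*$ once also ε < η/(1 + C√n). Theorem 3.1 completes the proof. □

## 7. Conclusions

For three components with free positive coefficients, an LSE exists for all positive data on at most six nodes. On seven or more nodes there is an open set of positive data for which F has no stationary point, so gradient descent has none to converge to. Eleven nodes suffice for existence near every mixture of three distinct components, and no set of ten nodes does.

For a given sample with I peaks, the inequality F(θ₀) < E₀ can be checked directly. When it holds, an LSE exists, and every iteration from θ₀ that does not increase F stays in a compact subset of P.

Theorem 6.1 leaves open whether every mixture of order I is stable when 2I+2 ≤ n ≤ 3I. By Theorem 6.2, almost every one is.
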